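# Qualitative POMDPs: Exact Solution at Every Order of Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the order-of-magnitude POMDPs of Bonet and Pearl. Their main theorem asserts that Value Iteration converges and yields the best stationary policy. We show that the convergence claim is false, and prove that a stationary policy is optimal among *all* policies, even for general qualitative beliefs. Although there are infinitely many kappa beliefs, each coefficient of the optimal cost is the value of a finite MDP. With $n$ states, the cost can be computed exactly through order $\varepsilon^k$ in time polynomial in $(k+3)^n$ and the input size. A controller with fewer than $(k+3)^n$ nodes attains it through that order. Both bounds are optimal up to constants in the exponent, and planning at all orders at once is undecidable with eleven states.

## 1 Introduction

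An agent that plans under partial information often knows which events are normal and which are surprising, without knowing their probabilities. Bonet and Pearl [4], building on Wilson [19], model such tasks by decision processes whose probabilities and costs are series in an infinitesimal $\varepsilon$. They consider two kinds of partially observable model:

(a) general models, whose beliefs are series-valued distributions updated by Bayes' rule, and

(b) order-of-magnitude specifications, whose beliefs are kappa rankings [17] updated with minima and sums.

Their main result [4, Thm. 5 and Cor. 6] concerns (b). It states that the dynamic programming operator is a contraction, so that the Bellman equation has a unique solution, Value Iteration finds it, and the greedy policy is best among stationary policies. They leave open optimality among all policies and the treatment of (a). They also give no finite algorithm for (b), where the belief space is infinite.

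The contraction claim fails, and Value Iteration can converge to the wrong answer (Example 1). We therefore use different methods, and make three contributions:

(*i*) In both (a) and (b) the Bellman equation has a unique suitably bounded solution. Its greedy policies are optimal among all randomized, history-dependent policies.

(*ii*) In (b), the infinite-horizon problem reduces *exactly*, order by order, to finite MDPs. This is our main theorem (Theorem 7). It gives a terminating algorithm and finite-state controllers for every order $k$.

(*iii*) This solution cannot be much improved. With $n$ states, order $k$ can require $(k+1)^{n-8}$ controller nodes and $k^{\Omega(n)}$ time, without any complexity assumption. There is also a model in which no computable deterministic policy is optimal at all orders.

Sect. 2 lists the standard facts we use, and Sect. 3 proves a general optimality theorem. Sects. 4 and 5 treat qualitative MDPs and POMDPs. Sect. 6 contains the algorithm and the lower bounds, and Sect. 7 discusses related work.

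## 2 Standard MDPs and POMDPs

Fix a real discount factor $\alpha\in(0,1)$. Consider an MDP with bounded real costs, finitely many controls at each state, and finitely many successors for each control. Its Bellman equation is

$$V(i)=\min_{u\in U(i)}\Big\{g(i,u)+\alpha\sum_j p_{i,u}(j)V(j)\Big\}.$$

We use two facts; see [14].

(F1) For any state space, the right side defines a monotone $\alpha$-contraction on bounded functions in the sup norm. Its unique bounded fixed point is the optimal cost.

(F2) For a finite state space and rational data, the fixed point can be computed exactly in polynomial time by linear programming.

Standard discounted POMDPs have no counterpart of (F2), since comparing their optimal cost with a rational threshold is undecidable [11].

## 3 Foundations

### 3.1 Ordered Series

Let $\mathcal L$ be the field of real formal series $s=\sum_r s[r]\varepsilon^r$ with finitely many negative powers. Let $\mathcal R$ be the subring of series with no negative powers. The *order* $s^\circ$ is the least $r$ with $s[r]\ne0$, and $0^\circ=\infty$. Declaring $s>0$ when $s[s^\circ]>0$ makes $\mathcal L$ an ordered field, in which comparison is lexicographic. We write $s\equiv_k t$ if $(s-t)^\circ>k$.

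For $\rho>1$ put $\|s\|_\rho=\sum_r|s[r]|\rho^{-r}$, which may be infinite. This norm is submultiplicative. A function into $\mathcal L$ is *$\rho$-bounded* if the norms of its values are bounded. Limits of series are taken coefficientwise. Norm convergence implies coefficientwise convergence, and multiplication in $\mathcal R$ respects coefficientwise limits.

**Lemma 1** *If $s_t\in\mathcal R$ are nonnegative and $s=\sum_t s_t$ converges, then $s\ge0$ and $s^\circ=\min_t s_t^\circ$.*

*Proof:* Let $m=\min_t s_t^\circ$, and assume it is finite. All coefficients below $m$ vanish. All the $s_t[m]$ are nonnegative, and one is positive. □

A *qualitative probability* on a finite set $\Omega$ is a family of nonnegative series $P(\omega)$ with sum 1. These series lie in $\mathcal R$, and their constant terms form an ordinary distribution. If their norms are finite for some $\rho$, then $\sum_\omega\|P(\omega)\|_\rho\to1$ as $\rho\to\infty$, by dominated convergence.

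We assume that the finitely many series specifying a model have finite norm for some $\rho$, as all rational functions of $\varepsilon$ do. We also assume that costs lie in $\mathcal R$. This can be arranged by multiplying them all by one power of $\varepsilon$, which changes no comparison of policies.

### 3.2 Kappa Rankings

A *kappa ranking* on $\Omega$ is a map $\kappa:\Omega\to\{0,1,\dots,\infty\}$ with minimum 0. Its *support* is the set where it is finite. Let $n_m$ count the elements of rank $m$. Put $N_0=1$ and $N_m=\sum_{j<m,\,n_j>0}N_j$ for $m\ge1$. The embedding of [4] is $\zeta_\kappa(\omega)=0$ off the support, and

$$\zeta_\kappa(\omega)=\frac{N_m}{n_m}\Big(\varepsilon^m-\sum_{m<j<\infty,\ n_j>0}\varepsilon^j\Big)\quad\text{if }\kappa(\omega)=m<\infty. \tag{1}$$

By [4, Thm. 2], $\zeta_\kappa$ is a qualitative probability, $\zeta_\kappa(\omega)^\circ=\kappa(\omega)$, and

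$$\sup_\kappa\sum_\omega\|\zeta_\kappa(\omega)\|_\rho\to1\quad\text{as }\rho\to\infty. \tag{2}$$

Elements of equal rank receive equal mass. The coefficients in (1) have absolute value at most $2^{|\Omega|}$ and denominators dividing $|\Omega|!$.

### 3.3 Qualitative Processes

All our models are instances of a *qualitative process*, given by

(Q1) a set $X$ of states and a finite set $O$ of outcomes,

(Q2) a finite nonempty set of controls $U(x)$ for each $x\in X$,

(Q3) for $u\in U(x)$, a qualitative probability $P_{x,u}$ on $O$, and a successor $x_u^o$ whenever $P_{x,u}(o)\neq0$, and

(Q4) costs $g(x,u)\in\mathcal R$.

Sums over $o$ omit outcomes of probability zero. A *history* from $x$ is a finite alternating sequence $h$ of available controls and possible outcomes. It leads to a state $x_h$. A *policy* $\pi$ assigns to each starting state and history an ordinary distribution $\pi(\cdot|h)$ on $U(x_h)$.

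The probability $P_x^\pi(h)$ is the product of the control and outcome probabilities along $h$. Expectations $E_x^\pi$ of functions of the state $x_t$ and control $u_t$ at time $t$ are finite sums. Define

$$J_\pi(x)=\sum_{t\ge0}\alpha^tE_x^\pi\, g(x_t,u_t), \tag{3}$$

$$(TH)(x)=\min_{u\in U(x)}\Big\{g(x,u)+\alpha\sum_oP_{x,u}(o)H(x_u^o)\Big\}. \tag{4}$$

The process is *regular* if, for each $x$, each coefficient of (3) converges uniformly in $\pi$. A function $H:X\to\mathcal L$ is *admissible* if $\alpha^tE_x^\pi H(x_t)\to0$ for all $x$ and $\pi$. A stationary policy is *greedy* for $H$ if it always selects a minimizer in (4).

**Theorem 2** *In a regular process:*

*(a) The equation $H=TH$ has exactly one admissible solution $J^*$.*

*(b) $J^*\le J_\pi$ for every policy $\pi$, with equality for every policy greedy for $J^*$.*

*(c) Let $Q(x,u)=g(x,u)+\alpha\sum_oP_{x,u}(o)J^*(x_u^o)$ and $A(x,u)=Q(x,u)-J^*(x)$. Then*

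$$\big(J_\pi(x)-J^*(x)\big)^\circ=\min_{h,u:\ \pi(u|h)>0}\big\{P_x^\pi(h)^\circ+A(x_h,u)^\circ\big\}.$$

*Proof:* The deterministic policies from $x$ form the compact space $\Pi_{-1}=\prod_hU(x_h)$. A partial sum of (3) depends on finitely many coordinates. By regularity, each map $\pi\mapsto J_\pi(x)[r]$ is therefore continuous. Let $\Pi_r$ be its set of minimizers in $\Pi_{r-1}$. These sets are nonempty, compact and nested, so they share a policy $\sigma_x$. This policy has the lexicographically least cost among deterministic policies. Put $J^*(x)=J_{\sigma_x}(x)$.

A deterministic policy amounts to a first control $u$ and independently chosen continuations $\pi_o$. Its cost is $g(x,u)+\alpha\sum_oP_{x,u}(o)J_{\pi_o}(x_u^o)$. Since the probabilities are nonnegative, minimizing gives $J^*=TJ^*$.

For any $\pi$, consider the policy that follows $\pi$ for $t$ steps and then follows $\sigma_{x_t}$. The tail of its series (3), from time $t$ on, is $\alpha^tE_x^\pi J^*(x_t)$. By uniform convergence these tails tend to zero. Thus $J^*$ is admissible.

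Now let $H$ be any admissible solution. Define $A_H\ge0$ as in (c), with $H$ in place of $J^*$. Telescoping gives

$$\sum_{t<N}\alpha^tE_x^\pi g(x_t,u_t)+\alpha^NE_x^\pi H(x_N)-H(x)=\sum_{t<N}\alpha^tE_x^\pi A_H(x_t,u_t).$$

Hence

$$J_\pi(x)-H(x)=\sum_{t\geq0}\alpha^tE_x^\pi A_H(x_t,u_t). \tag{5}$$

For a policy $\mu$ greedy for $H$ the right side vanishes, so $H=J_\mu$. In particular, $H$ and $A_H$ take values in $\mathcal R$. Lemma 1 applied to (5) now gives $H\le J_\pi$ for all $\pi$. So $H=\min_\pi J_\pi$, which proves uniqueness and (b). The formula for the order in Lemma 1 gives (c). □

**Lemma 3** *Suppose that $G=\sup_{x,u}\|g(x,u)\|_\rho<\infty$ and $\gamma=\alpha\sup_{x,u}\sum_o\|P_{x,u}(o)\|_\rho<1$. Then the process is regular, $\|J_\pi(x)\|_\rho\le G/(1-\gamma)$ for all $\pi$ and $x$, and $J^*$ is the only $\rho$-bounded solution of $H=TH$.*

*Proof:* By submultiplicativity and induction, $\alpha^t\sum_h\|P_x^\pi(h)\|_\rho\le\gamma^t$, where $h$ ranges over histories of $t$ steps. So the $t$th term of (3) has norm at most $G\gamma^t$, and every $\rho$-bounded function is admissible. Apply Theorem 2. □

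## 4 Qualitative MDPs

A qualitative MDP is a process with $X=O=\{1,\dots,n\}$ in which the outcome is the next state. Even here $T$ need not be continuous.

**Example 1:** Take $\alpha=1/2$, three states, and two controls $u,v$. Under either control, state 1 is absorbing with cost 1, and state 2 is absorbing with cost 0. In state 3, control $u$ costs $\varepsilon$ and leads to state 1, while $v$ costs 1 and leads to state 2. Thus $J^*(3)=\min\{1+\varepsilon,1\}=1$, and only $v$ is optimal.

Value Iteration, $J_{t+1}=TJ_t$ with $J_0=0$, gives $J_t(1)=2-2^{1-t}$ and

$$J_{t+1}(3)=\min\{1-2^{-t}+\varepsilon,\ 1\}=1-2^{-t}+\varepsilon\ \longrightarrow\ 1+\varepsilon .$$

Every iterate recommends $u$, and the limit is not a fixed point. So $T$ is not a contraction for any $\rho$. □

The example is deterministic, so it also occurs on the one-point beliefs of an order-of-magnitude POMDP. It refutes [4, Thms. 3 and 5] and the Value Iteration claims in [4, Cors. 4 and 6]. The proofs there treat the lexicographic minimum as nonexpansive in $\|\cdot\|_\rho$. The other conclusions can be recovered and strengthened.

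**Corollary 4** *A qualitative MDP has a unique $\rho$-bounded Bellman solution for all large $\rho$. Its greedy policies are optimal among all policies.*

*Proof:* There are finitely many $P_{x,u}$, so Lemma 3 applies for large $\rho$. □

This finite case is close to known results (see Sect. 7). Our concern is with infinite belief spaces.

## 5 Qualitative POMDPs

A qualitative POMDP has hidden states $S=\{1,\dots,n\}$, finite control sets $U(i)$, costs $g(i,u)$, and a finite set $O$ of observations. It has qualitative transition probabilities $p_{i,u}(j)$, and qualitative probabilities $q_{j,u}(o)$ of observing $o$ on arrival at $j$. A control is available at a belief if it is available throughout the belief's support. So that these sets are nonempty, we assume that some control is available in every state.

In the general model, $X$ is the set of all qualitative probabilities on $S$, and

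$$g(x,u)=\sum_ix(i)g(i,u),\qquad P_{x,u}(o)=\sum_{i,j}x(i)p_{i,u}(j)q_{j,u}(o),$$

$$x_u^o(j)=\frac{\sum_ix(i)p_{i,u}(j)q_{j,u}(o)}{P_{x,u}(o)}.$$

Here $i$ ranges over the support of $x$. The division can produce beliefs of arbitrarily large norm, so Lemma 3 does not apply. However, the denominators cancel along a history.

Call $H$ *linearly $\rho$-bounded* if $H(x)=\sum_ix(i)v(x,i)$ for some $\rho$-bounded $v$ with values in $\mathcal R$. Every $\rho$-bounded $H:X\to\mathcal R$ has this form.

**Theorem 5** *For every qualitative POMDP and all large $\rho$, the Bellman equation has a unique linearly $\rho$-bounded solution. Its greedy policies are optimal among all policies, from every belief.*

*Proof:* Choose $\rho$ so that the costs have finite norm and

$$\gamma=\alpha\max_{i,u}\sum_{j,o}\|p_{i,u}(j)q_{j,u}(o)\|_\rho<1.$$

Fix $x$ and $\pi$. For $i$ in the support of $x$, let $W_i(\emptyset,j)$ be 1 if $j=i$ and 0 otherwise, and let

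$$W_i(huo,j)=\pi(u|h)\sum_lW_i(h,l)\,p_{l,u}(j)q_{j,u}(o),$$

where $l$ ranges over the support of $x_h$. Induction on the number $t$ of steps of $h$ gives

$$P_x^\pi(h)\,x_h(j)=\sum_ix(i)W_i(h,j),\qquad \alpha^t\sum_{h,j}\|W_i(h,j)\|_\rho\le\gamma^t.$$

Suppose that $f(y,u)=\sum_jy(j)v(y,u,j)$, where the values of $v$ lie in $\mathcal R$ and have norm at most $C$. It follows that

$$\alpha^tE_x^\pi f(x_t,u_t)=\sum_ix(i)w_{i,t},\qquad w_{i,t}\in\mathcal R,\quad\|w_{i,t}\|_\rho\le C\gamma^t. \tag{6}$$

For fixed $x$, each coefficient of (6) is $O(\gamma^t)$, uniformly in $\pi$. Taking $f=g$ proves regularity. Taking $f=H$ shows that linearly $\rho$-bounded functions are admissible. Finally, summing (6) over $t$, with $f=g$ and $\pi$ optimal, shows that $J^*$ is linearly $\rho$-bounded. Apply Theorem 2. □

### 5.1 Order-of-Magnitude Specifications

Now only kappa rankings $\psi_{i,u}$ on successors and $\vartheta_{j,u}$ on observations are given. Following [4], $X$ is the set $K$ of kappa rankings on $S$. With $i$ ranging over the support of $\kappa$, put

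$$w^o(j)=\min_i\,[\kappa(i)+\psi_{i,u}(j)+\vartheta_{j,u}(o)],\qquad \kappa^u(o)=\min_jw^o(j). \tag{7}$$

The process is

$$\kappa_u^o=w^o-\kappa^u(o),\qquad P_{\kappa,u}=\zeta_{\kappa^u},\qquad g(\kappa,u)=\sum_i\zeta_\kappa(i)g(i,u).$$

Ranks can grow without bound, and a state of very high rank can later return to rank 0. But it can regain plausibility from its own past weight only through surprising observations, whose probabilities contribute a correspondingly high power of $\varepsilon$. The next lemma makes this trade-off precise.

For $r\ge-1$ let $\mathrm{cap}_r(a)=\min\{a,r+1\}$ for finite $a$, and let $\mathrm{cap}_r(\infty)=\infty$. Write $\kappa\sim_r\lambda$ if $\mathrm{cap}_r\circ\kappa=\mathrm{cap}_r\circ\lambda$. The relation $\sim_{-1}$ is equality of supports, and the relations become finer as $r$ grows. The set $K_r$ of classes of $\sim_r$ has size

$$|K_r|=(r+3)^n-(r+2)^n. \tag{8}$$

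**Lemma 6** *Let $\kappa\sim_r\lambda$. Then $U(\kappa)=U(\lambda)$, and for each available $u$:*

*(a) $\kappa^u\sim_r\lambda^u$, $g(\kappa,u)\equiv_rg(\lambda,u)$, and $P_{\kappa,u}(o)\equiv_rP_{\lambda,u}(o)$ for all $o$.*

*(b) If $m=\kappa^u(o)$ is finite, then $\kappa_u^o\sim_{-1}\lambda_u^o$. If $m\le r$, then $\lambda^u(o)=m$ and $\kappa_u^o\sim_{r-m}\lambda_u^o$.*

*Proof:* The supports agree, and so do the available controls. The map $\mathrm{cap}_r$ commutes with minima, and $\mathrm{cap}_r(a+b)=\mathrm{cap}_r(\mathrm{cap}_r(a)+b)$ for $a,b\ge0$. By (7), the class of $\kappa$ determines $\mathrm{cap}_r\circ w^o$. Hence it determines $\mathrm{cap}_r\circ\kappa^u$ and the support of $\kappa_u^o$. If $m\le r$, it determines $m$ itself, and

$$\mathrm{cap}_{r-m}(w^o(j)-m)=\mathrm{cap}_r(w^o(j))-m.$$

This proves (b). Modulo $\varepsilon^{r+1}$, formula (1) vanishes at ranks above $r$, and otherwise involves only the rank and $n_0,\dots,n_r$. Applying this on $S$ and on $O$ completes (a). □

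A policy is *$k$-optimal from $\kappa$* if $J_\pi(\kappa)\equiv_kJ^*(\kappa)$. The *surprise* $m(h)$ of a history is the sum of the ranks $\kappa^u(o)$ of its observations, each taken at the belief then held. A *controller* is a finite deterministic automaton that issues a control at each node and changes node on each observation. Its initial node may depend on the initial belief.

**Theorem 7** *For every order-of-magnitude specification:*

*(a) For all large $\rho$, the Bellman equation has a unique $\rho$-bounded solution $J^*$. Its greedy policies are optimal among all policies.*

*(b) For each $r\ge0$, the coefficient $V_r(\kappa)=J^*(\kappa)[r]$ depends only on the class of $\kappa$ in $K_r$. It is the optimal cost of a standard MDP $M_r$ on $K_r$, with Bellman equation*

$$V_r(\kappa)=\min_{u\in U_{r-1}(\kappa)}\Big\{g_r(\kappa,u)+\alpha\sum_oP_{\kappa,u}(o)[0]\,V_r(\kappa_u^o)\Big\}. \tag{9}$$

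*Here $U_{-1}=U$, the set $U_r(\kappa)$ consists of the minimizers in (9), and*

$$g_r(\kappa,u)=g(\kappa,u)[r]+\alpha\sum_o\sum_{l=1}^rP_{\kappa,u}(o)[l]\,V_{r-l}(\kappa_u^o). \tag{10}$$

*(c) A policy is $k$-optimal from $\kappa$ if and only if, after every history $h$ of nonzero probability with $m(h)\le k$, it uses only controls in $U_{k-m(h)}(\kappa_h)$.*

*(d) For each $k\geq0$, a single controller with $(k+3)^n-1$ nodes is $k$-optimal from every belief.*

*Proof:* (a) By (2), applied on $S$ and on $O$, the hypotheses of Lemma 3 hold for large $\rho$.

(b) Define $U_r(\kappa)=\{u\in U(\kappa):A(\kappa,u)^\circ>r\}$. Since $J^*(\kappa)$ is the lexicographic minimum of the $Q(\kappa,u)$, the number $V_r(\kappa)$ is the minimum of $Q(\kappa,u)[r]$ over $U_{r-1}(\kappa)$, and $U_r(\kappa)$ is the set of minimizers. Expanding the products in $Q$ shows that $Q(\kappa,u)[r]$ is the expression in braces in (9). So (9) holds on $K$. The function $V_r$ is bounded because $J^*$ is $\rho$-bounded.

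We prove by induction that $V_r$, $U_r$ and $Q(\cdot,u)[r]$ are constant on the classes of $\sim_r$. Suppose this holds below $r$, and let $\kappa\sim_r\lambda$. Then $U_{r-1}(\kappa)=U_{r-1}(\lambda)$; for $r=0$ this is Lemma 6. By Lemma 6(a), the cost and probability coefficients appearing in (9) and (10) agree at $\kappa$ and $\lambda$.

Suppose that $0\le l\le r$ and $P_{\kappa,u}(o)[l]\ne0$. Then $\kappa^u(o)\le l$, so Lemma 6(b) gives

$$\kappa_u^o\sim_{r-l}\lambda_u^o.$$

For $l\ge1$, this and the induction hypothesis give $g_r(\kappa,u)=g_r(\lambda,u)$. For $l=0$, it shows that the transitions in (9) are well defined on classes.

So (9) defines a finite MDP $M_r$ on $K_r$. Its optimal cost, viewed as a function on $K$, is a bounded solution of (9). By (F1) it equals $V_r$. The claims for $Q(\cdot,u)[r]$ and $U_r$ follow.

(c) If $P_\kappa^\pi(h)\ne0$, its order is $m(h)$. By Theorem 2(c), $k$-optimality means that $m(h)+A(\kappa_h,u)^\circ>k$ for every control $u$ used after such a history. This is the stated condition.

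(d) The nodes are the pairs $(r,C)$ with $-1\le r\le k$ and $C\in K_r$. By (8) their number telescopes to $(k+3)^n-1$. Start at level $k$, in the class of the initial belief. At $(r,C)$, issue a fixed control $u\in U_r(C)$.

On observing $o$, take any $\kappa\in C$ and put $r'=\max\{r-\kappa^u(o),-1\}$. Move to level $r'$ and the $\sim_{r'}$ class of $\kappa_u^o$. By Lemma 6 this move does not depend on the choice of $\kappa$. After a history $h$, the node has level $\max\{k-m(h),-1\}$ and holds the class of $\kappa_h$. Now apply (c). □

The finite reduction also connects $J^*$ with ordinary expected cost. Fix $\rho\ge2$ as in (a), and substitute a real number $\eta\in(0,1/\rho]$ for $\varepsilon$. Formula (1) then gives ordinary probabilities, and we obtain a standard MDP on $K$. Let $W_\eta$ be its optimal cost, where the policy may depend on $\eta$.

**Corollary 8** *For each $k$, as $\eta\to0$,*

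$$W_\eta(\kappa)=\sum_{r=0}^kV_r(\kappa)\eta^r+O(\eta^{k+1})$$

*uniformly in $\kappa$. The controller of Theorem 7(d) has cost within $O(\eta^{k+1})$ of $W_\eta$.*

*Proof:* For $s\in\mathcal R$, the terms above order $k$ contribute at most $\|s\|_\rho(\rho\eta)^{k+1}$ in absolute value to $s(\eta)$. By the proof of Theorem 7(b), the truncations of the series $A(\kappa,u)$ at order $k$ form a finite set. Each is nonnegative in $\mathcal L$, so all are nonnegative at every sufficiently small $\eta$. Since $A$ is $\rho$-bounded, $A(\kappa,u)(\eta)\ge-C\eta^{k+1}$ for a constant $C$.

At each belief some control has $A=0$. Thus the real Bellman operator changes $J^*(\cdot)(\eta)$ by at most $C\eta^{k+1}$ in the sup norm. By (F1), this function is within $C\eta^{k+1}/(1-\alpha)$ of $W_\eta$. The controller $\pi$ has real cost $J_\pi(\kappa)(\eta)$, because (3) converges in norm. Both claims follow by applying the first sentence to $J^*$ and $J_\pi$, which are $\rho$-bounded and agree through order $k$. □

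## 6 Computational Issues

In this section a *model* is an order-of-magnitude specification with rational $\alpha$ and ranks written in binary. Each cost is a quotient of integer polynomials, given by coefficient lists, whose denominator is nonzero at 0. Let $L$ be the length of the description. Time is measured on multitape Turing machines.

**Theorem 9** *The coefficients $V_0,\dots,V_k$ are rational. Their complete tables, and the controller of Theorem 7(d), can be computed exactly in time $\big(L(k+3)^n\big)^{O(1)}$.*

*Proof:* Build and solve $M_0,\dots,M_k$ in turn, using (F2) and representing each class by its capped ranking. We must check that the numbers stay short.

There is an integer $B>0$, of length polynomial in $L$ and $k$, that clears the denominators of all $g(\kappa,u)[r]$ and $\alpha P_{\kappa,u}(o)[r]$ with $r\le k$. For example, multiply $n!\,|O|!$ by the denominator of $\alpha$ and by $|q(0)|^{k+1}$ for each cost denominator $q$.

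Let $D_{r-1}$ be a common denominator for $V_0,\dots,V_{r-1}$, with $D_{-1}=1$. An optimal stationary policy of $M_r$, with transition matrix $P$ and cost vector $g_r$, satisfies

$$B(I-\alpha P)V_r=Bg_r.$$

The matrix is nonsingular and integral, with absolute row sums at most $2B$. The right side has common denominator $D_{r-1}$. By Cramer's rule we can take $D_r\le D_{r-1}(2B)^{|K_r|}$. Hence $\log D_k\le(k+3)^n\log(2B)$.

Also, by (10),

$$\max|V_r|\le\frac1{1-\alpha}\Big(\max_{\kappa,u}|g(\kappa,u)[r]|+r|O|2^{|O|}\max_{l<r}\max|V_l|\Big).$$

So the magnitudes are at most exponential in a polynomial of $L$ and $k$. All numerators and denominators therefore have length within the stated bound. □

### 6.1 Ranks as Registers

To prove lower bounds we make the belief execute a program. A *program* has registers $y_1,\dots,y_d$ holding natural numbers, finitely many numbered lines, and finitely many rules. An *expression* is a minimum of terms $\nu$ or $y_j+\nu$, where $\nu$ is a natural constant. A *rule* consists of

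- a line $\ell$ and a guard $E=F$ between two expressions,
- simultaneous assignments $y_j:=E_j$ of expressions, and
- a next line $\ell'$.

A rule may be *branching*, in which case the environment chooses between next lines $\ell'$ and $\ell'+1$. Guards can express strict comparisons, since $y<y'$ is equivalent to $\min\{y+1,y'\}=y+1$.

A *configuration* gives the current line and the register values. A rule is *enabled* if its line is current and its guard holds. A configuration is *safe* if the agent can select enabled rules forever, whatever the environment does. It is *$k$-bounded* if, in every configuration reachable from it by enabled rules, the line number is at most $k$ and each guard of that line has a side of value at most $k$.

**Lemma 10** *From a program with $d$ registers one can construct a model with $d+8$ states and $\alpha=1/2$, whose controls are the rules, and a belief $\kappa_c$ for each configuration $c$, such that:*

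*(a) $J_\pi(\kappa_c)\ge0$, with equality if and only if $\pi$ uses only enabled rules on histories of nonzero probability. Hence $J^*(\kappa_c)=0$ if and only if $c$ is safe.*

*(b) If $c$ is $k$-bounded, then $J_\pi(\kappa_c)\equiv_k0$ implies $J_\pi(\kappa_c)=0$.*

*The model has two observations, and only one if no rule branches.*

*Proof:* The states are $z$, $\mathit{pc}$, $y_1,\dots,y_d$, and six test states $a_s,b_s,c_s$ for $s=1,2$. In $\kappa_c$, the rank of $\mathit{pc}$ is the line number, the rank of $y_j$ is the register value, and all other ranks are 0. Every control is available everywhere.

A rule $u$ is to make the following simultaneous assignments of ranks:

$$\mathit{pc}:=\ell',\qquad y_j:=E_j,$$

$$(a_1,b_1,c_1):=(\mathit{pc},\ \ell,\ \min\{\mathit{pc},\ell\}),\qquad(a_2,b_2,c_2):=(E,\ F,\ \min\{E,F\}).$$

Read each constant term $\nu$ as $z+\nu$. For $j\ne z$, let $\psi_{i,u}(j)$ be the least $\nu$ such that $i+\nu$ is a term in the assignment to $j$, or $\infty$ if there is none. Put $\psi_{i,u}(z)=0$ for all $i$, so that each $\psi_{i,u}$ is a ranking. When $z$ has rank 0, the minimum in (7) carries out these assignments and keeps $z$ at rank 0.

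A nonbranching rule always produces observation 0. For a branching rule put $\vartheta_{j,u}(0)=\vartheta_{j,u}(1)=0$, except that $\vartheta_{\mathit{pc},u}(1)=1$. Because of $z$, both observations have rank 0. Observation $o$ adds $o$ to the rank of $\mathit{pc}$ and changes nothing else. In particular, every history has surprise 0.

Give cost 2 to each $c_s$, cost $-1$ to each $a_s$ and $b_s$, and cost 0 to the other states. Every belief reachable from $\kappa_c$, under any controls, has $\kappa(c_s)=\min\{\kappa(a_s),\kappa(b_s)\}$. Equal ranks have equal mass, and a lower rank has greater mass. Therefore

$$g(\kappa,u)=\sum_{s=1,2}\big|\zeta_\kappa(a_s)-\zeta_\kappa(b_s)\big|\ge0.$$

This cost is zero initially and after an enabled rule. After the first rule that is not enabled, some $s$ has $\kappa(a_s)\ne\kappa(b_s)$. Its summand is positive, of order $\min\{\kappa(a_s),\kappa(b_s)\}$. If $c$ is $k$-bounded, there is such a summand of order at most $k$: take $s=1$ if the line was wrong, and $s=2$ otherwise.

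Lemma 1 now gives the claims about $J_\pi$. The claim about $J^*$ follows because the optimum is attained. □

### 6.2 Lower Bounds

**Theorem 11**

*(a) For all $k\ge n\ge9$ there is a model with $n$ states and one observation, and a belief from which every $k$-optimal controller has more than $(k+1)^{n-8}$ nodes.*

*(b) For every sufficiently large $n$ there is a fixed model with $n$ states for which no algorithm decides in time $O(k^{n/9})$ whether $J^*(\kappa)\equiv_k0$, given $k$ and a belief $\kappa$ with ranks at most $k$.*

*(c) With $k$ in binary, deciding whether $J^*(\kappa)\equiv_k0$ is EXPTIME-complete, even for one fixed model.*

*Proof:* (a) Use an odometer with $d=n-8$ registers, started at line 0 with all registers zero. For $1\le j\le d$, line $j-1$ has two rules. If $y_j<k$, increment $y_j$ and go to line 0. If $y_j=k$, reset $y_j$ to zero and go to line $j$. Line $d$ has an idle rule that loops forever.

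The start is safe and $k$-bounded. By Lemma 10, a $k$-optimal controller must reproduce the unique run. That run visits all $(k+1)^d$ register vectors before it first uses the idle rule. With a single observation, a controller with $N$ nodes visits every node it will ever visit within its first $N$ steps. Hence $N>(k+1)^d$.

(b) Let $b\ge1$ be an integer. The time hierarchy theorem [3] gives a binary language $\Lambda$ that is decidable in time $O(2^{2bm})$ but not in time $O(2^{bm})$, where $m$ is the input length. Some one-tape machine $M$ decides $\Lambda$ in time $O(2^{4bm})$. Put $a=4b+1$ and $R=2^{m+1}$. On all sufficiently long inputs, $M$ halts in fewer than $R^a-2$ steps.

We may assume that $M$ never moves left of cell 0, that halted configurations repeat, and that acceptance leaves a distinguished content in cell 0. Here the *content* of a cell is its symbol, together with the machine state if the head is there. Number the cells modulo $R^a$. The content of cell $s$ at time $t$ is a fixed function of the contents of cells $s-1,s,s+1$ at time $t-1$.

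The program plays the verification game of Chandra, Kozen and Stockmeyer [5]. It holds a claim "cell $s$ has content $\sigma$ at time $t$". The first claim is that cell 0 has the accepting content at time $R^a-1$.

- If $t>0$, the agent names three preceding contents that produce $\sigma$, and is stuck if there are none. The environment selects one of the three as the next claim, using two binary branchings.
- If $t=0$, the program compares the claim with the initial tape. It enters an idle loop if the claim is true, and a line without rules otherwise.

A true claim can be supported by three true claims, while any support for a false claim includes a false one. By induction on $t$, the start is safe exactly when $M$ accepts.

The contents are kept in the line number. The numbers $s$ and $t$ take $a$ registers each, as digits in base $R$. One register holds $R$. Another holds the input $w_0\cdots w_{m-1}$ as $2^m+\sum_iw_i2^i<R$.

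The remaining operations are terminating deterministic subroutines. To decrement $y>0$, increase a scratch register $y'$ from zero until $y'+1=y$. To halve a register and find its parity, advance two scratch registers in steps of one and two. Carries and borrows are handled digit by digit. To read cell $s$ of the initial tape, return a blank if $s\ge R$. Otherwise halve a copy of the input $s$ times, and return a blank if the result is at most 1 and its parity if not.

These subroutines share a number of scratch registers that is independent of $M$ and $a$, and they keep all values at most $R+2$. The start is therefore $k$-bounded, with all ranks at most $k$, for $k=R+C$, where $C$ depends only on the program.

The model of Lemma 10 has $8b+n_0$ states, for an absolute constant $n_0$. Given a large $n$, choose $b=\lfloor(n-n_0)/8\rfloor\ge n/9$, and pad with unused registers. The pair $(\kappa,k)$ is computable from the input in polynomial time, and $k=O(2^m)$. By Lemma 10, an $O(k^{n/9})$ algorithm would decide $\Lambda$ in time $O(2^{bm})$, a contradiction.

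(c) Membership follows from Theorem 9. By padding, some EXPTIME-complete language is decidable in time $2^{O(m)}$. Apply the reduction in (b) to it. □

Nor can the restriction to a finite order be removed.

**Theorem 12** *Consider models with eleven states, one observation, integer costs and $\alpha=1/2$.*

*(a) Given a model and $\kappa$, deciding whether $J^*(\kappa)=0$ is $\Pi^0_1$-complete, and so undecidable.*

*(b) There is one such model, with a fixed initial belief, in which no optimal deterministic policy is computable.*

*Proof:* Three registers simulate two counters, represented as $y_1-y_3$ and $y_2-y_3$. To increment the first counter, increment $y_1$. To decrement it, increment $y_2$ and $y_3$. Its zero test uses the guards $y_1=y_3$ and $y_3<y_1$. The second counter is symmetric, and a halting line has no rules. Lemma 10 gives a model with eleven states and one observation.

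(a) For a deterministic two-counter machine, $J^*(\kappa)=0$ exactly when the machine runs forever. This property is $\Pi^0_1$-hard [12]. For membership, $J^*(\kappa)=0$ means that $V_r(\kappa)=0$ for all $r$, and Theorem 9 decides each of these equalities.

(b) There is a decidable infinite binary tree with no computable infinite path [10]. Consider a machine that repeatedly lets the agent append a bit to a stored word, and halts if the word leaves the tree. Minsky's simulation [12] implements the deterministic computation between choices with two counters. Each choice is a line with two enabled rules.

By König's lemma the start is safe, so the optimal cost is zero. An optimal deterministic policy therefore uses enabled rules forever. Its choices spell an infinite path in the tree, so it is not computable. □

## 7 Discussion

The models, the norm and the embedding are those of Bonet and Pearl [4]. Their theorem on the embedding, which we use, is unaffected by Example 1. Perny, Spanjaard and Weng [13] later gave an algebraic framework for nonstandard MDPs with a finite horizon.

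Much is known for finite, fully observable processes. Optimizing successive coefficients over shrinking control sets goes back to sensitive discount optimality [18]. Ordered fields of functions were used to solve MDPs by Hordijk, Dekker and Kallenberg [8], and perturbed MDPs by Altman, Avrachenkov and Filar [2]. Shakerinava, Ravanbakhsh and Oberman [16] obtain uniformly optimal stationary policies for finite lexicographic MDPs. We claim little novelty for Corollary 4. Lexicographic minimization through nested sets of minimizers is also standard; see for instance [20]. These works give no finite solution on the infinite space of kappa beliefs. Ours rests on Lemma 6, which matches the precision lost in a belief update with the order of the observation's probability.

Sabbadin's possibilistic POMDPs [15] have a finite belief space from the outset, and use a different decision criterion. The level stored by our controller resembles the fault budget of fault-tolerant planning [9, 7]. There the budget is a modeling assumption, whereas here it follows from expected cost with unlimited surprises.

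Capping min-plus vectors and encoding counters by weights are familiar techniques for weighted automata [1]. Undecidability with boundedly many states and large weights appears in [6]. In Lemma 10 the additional ingredient is the embedding, which turns an equality test between ranks into a nonnegative expected cost.

In summary, qualitative POMDPs have stationary policies on beliefs that are optimal among all policies, although Value Iteration may miss them. Order-of-magnitude specifications can be solved exactly to any prescribed order. For a fixed large number $n$ of states, the worst-case time and controller size are both $k^{\Theta(n)}$, and no algorithm solves all orders at once.
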